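\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\proofnote}[1]{\par\smallskip\noindent
  \fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}%
  {\small\textbf{Comment.}\enspace #1}}\par\medskip}

\title{Convergence Need Not Wait for Exploration:\\
A Short Proof for Softmax Policy Gradient\\ across Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When softmax policy gradient runs on a bandit with a large constant learning rate, it can
stay near a wrong arm for a long time, yet it converges almost surely. \citet{liu2026}
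prove this, together with an $O(\log T/T)$ bound on time-averaged suboptimality, for one
policy trained across several environments under three baselines. Their proof, like its
predecessors, first establishes exploration and then eliminates the suboptimal arms in
stages. We prove the same theorem in three short steps. Because the logits have a constant
sum, the sum of the suboptimal logits, each truncated from below, has nonpositive drift
whenever it is positive. This yields one pathwise inequality that contains both
convergence and the rate. The proof uses no exploration lemma, stopping time, or ordering
of the arms, and the only result it cites is that nonnegative supermartingales converge.
We also recover the ratchet and drawdown propositions of Liu et al.
\end{abstract}

\section{Introduction}
\label{sec:intro}

REINFORCE trains a stochastic policy by moving its parameters along the score of a sampled
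action, scaled by the observed reward minus a baseline \citep{williams1992}. With a large
constant learning rate, one step need not improve the objective even in expectation, so
the usual smoothness analysis does not apply. On bandits the method nevertheless converges
\citep{mei2024,robertson2025}.

We consider the setting of \citet{liu2026}, where \emph{one policy is trained on several
environments with the same best arm}. Their Proposition~1 says that the policy converges
to that arm at every learning rate, whether rewards are left uncentered, centered by a
shared value, or centered by the value of the sampled environment. Their comparison of
these baselines rests on this result, and its proof is by far the longest in their paper.

The observation that shortens the proof is that \emph{whatever the best arm gains, its
rivals lose together}. One rival can still rise by pushing another down. But a rival that
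is already far down is rarely sampled, and its logit hardly moves. So if we truncate each
rival logit at a low floor and add them up, the sum inherits a downward drift from the
upward drift of the best arm. Writing $p_t$ for the probability of the best arm, we deduce
that almost surely
\begin{equation}
\label{eq:main}
\frac{1-p_t}{p_t}\le C\exp\Bigl(-\frac{\delta}{2}\sum_{s<t}p_s(1-p_s)\Bigr)
\qquad\text{for all }t\ge0,
\end{equation}
where $\delta$ is the learning rate times the smallest gap in mean reward and $C$ is a
finite random constant.

We make two contributions. First, we prove \eqref{eq:main} directly and read off the whole
convergence theorem from it (Appendix~\ref{app:main}). Second, we derive the two pathwise
propositions of Liu et al.\ from that theorem, with a short separate argument for the one
claim that does need exploration (Appendix~\ref{app:paths}). The three propositions are
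theirs; what is new is the proof.

\section{Related work}
\label{sec:related}

\paragraph{How is convergence proved at large learning rates?}
\citet{mei2024} obtain almost sure convergence and a pathwise logarithmic bound at every
constant rate. They show that at least two arms are sampled infinitely often and then
argue inductively through the arms in order of mean reward. This requires all means to be
distinct, which is not assumed here. \citet{robertson2025} allow ties, prove that every
arm is sampled infinitely often, and extend the result to finite-horizon MDPs.
\citet{liu2026} adapt that proof and remove its induction over reward tiers. Their version
proceeds through a stopped Freedman bound, exploration of all arms, divergence of the
optimal logit, a barrier argument, trapping in a cone, elimination from deterministic
restart times, and a final argument for the rate. We keep only a simple form of the first
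stage and the endgame of the last, and put one drift computation between them.

\paragraph{Lyapunov functions and small learning rates.}
\citet{lattimore2026} and \citet{jia2026} give Lyapunov proofs of expected regret bounds
in discrete time when the learning rate is small. Some restriction is necessary for such
bounds, since large rates can cause polynomial expected regret \citep{baudry2025}. Jia and
Ouyang also prove almost sure convergence at every rate, but for the diffusion limit and
with distinct means.

\paragraph{Borrowed ingredients.}
The closest precedent for our potential is the sum of the positive parts of the rival
logits. It appears in the barrier step of \citet{liu2026}, whose proof follows
\citet{robertson2025}. There it is a supermartingale between two stopping times, and it
shows only that a large margin is reached at some time. We tie the truncation level to the
running minimum of the optimal logit, compute the drift through conservation of the logit
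sum, and bound the potential at all times. Conservation itself is used by Liu et al.,
Lattimore, and Jia and Ouyang. Comparing the noise of the optimal logit with its drift
goes back to \citet{mei2023,mei2024}. Lemma~\ref{lem:noise} is the standard exponential
supermartingale argument \citep{freedman1975}, and looking back to the last visit below
zero is a familiar device for queues \citep{lindley1952}.

\section{Problem setting: one policy, three baselines}
\label{sec:setting}

\paragraph{The bandit model.}
There are $K\ge2$ arms and finitely many environments $z$, with weights $q_z>0$ that sum
to one. Arm $a$ pays $r_z(a)\in\mathbb R$ in environment $z$. One arm $a^*$ satisfies
$r_z(a^*)>r_z(i)$ for all $z$ and all $i\ne a^*$; the other arms are called \emph{rivals}.
Put
\[
\bar r(a):=\sum_zq_zr_z(a),\qquad
V_z^\pi:=\sum_a\pi(a)r_z(a),\qquad
\bar V^\pi:=\sum_a\pi(a)\bar r(a).
\]
Fix $\theta_0\in\mathbb R^K$ and a learning rate $\eta\in(0,\infty)$, and let
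$\pi_t(a)\propto e^{\theta_t(a)}$. Given the history $\F_t$, round $t$ draws $Z_t\sim q$
and $a_t\sim\pi_t$ independently and sets
\begin{equation}
\label{eq:update}
\theta_{t+1}(a)=\theta_t(a)+\eta\,Y_t\bigl(\ind{a_t=a}-\pi_t(a)\bigr),
\qquad Y_t:=r_{Z_t}(a_t)-B_t .
\end{equation}
The baseline $B_t$ is $0$, the \emph{shared} value $\bar V^{\pi_t}$, or the
\emph{conditional} value $V_{Z_t}^{\pi_t}$. We write $p_t:=\pi_t(a^*)$.

\begin{proposition}[Convergence and a logarithmic bound; Liu et al., Proposition~1]
\label{prop:main}
For every $\theta_0$, every $\eta$, and each of the three baselines, almost surely
$p_t\to1$ and there is a finite random constant $C_B$ such that
\[
\frac1T\sum_{t=0}^{T-1}\bigl[\bar r(a^*)-\bar V^{\pi_t}\bigr]\le C_B\frac{\log T}{T}
\qquad\text{for every integer }T\ge2 .
\]
\end{proposition}

The original statement asks for the bound only after a random time $T_{0,B}$, so it
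follows with $T_{0,B}=2$. The proof is in Appendix~\ref{app:main}.

\paragraph{Why exploration can wait.}
Earlier proofs use exploration to show that the optimal logit accumulates infinite drift.
Inequality~\eqref{eq:main} is useful whether or not it does. It keeps $p_t$ away from
zero in any case. If the sum in the exponent diverges, the odds vanish. If the sum
converges, its terms vanish, and again $p_t\to1$.

\section{Convergence determines the signs of late updates}
\label{sec:paths}

Call round $t$ a \emph{drawdown} if $p_{t+1}<p_t$. Once $p_t$ is close to one, whether a
round is a drawdown depends only on the sampled arm and the sign of $Y_t$. The next two
statements follow from this and are proved in Appendix~\ref{app:paths}.

\subsection{One environment: centered and raw rewards}

With a single environment, we drop the index $z$; the two value baselines are then equal.

\begin{proposition}[One environment; Liu et al., Proposition~2]
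\label{prop:single}
With the value baseline, almost surely $p_{t+1}>p_t$ for all large $t$. With no baseline,
if $r(i)>0$ for some rival $i$, then almost surely there are infinitely many drawdowns.
\end{proposition}

\subsection{Multiple environments: conditional and shared values}

Let $\mathcal Z_-:=\{z:r_z(a^*)<\bar r(a^*)\}$ and $q_-:=\sum_{z\in\mathcal Z_-}q_z$. Then
$q_->0$ exactly when $r_z(a^*)$ varies with $z$.

\begin{proposition}[Multiple environments; Liu et al., Proposition~3 and its proof]
\label{prop:multi}
With the conditional baseline, almost surely $p_{t+1}>p_t$ for all large $t$. With the
shared baseline, the fraction of drawdowns among the first $T$ rounds tends to $q_-$
almost surely. In particular, there are infinitely many if $r_z(a^*)$ varies with $z$.
\end{proposition}

\section{Discussion, limitations, and conclusion}
\label{sec:discussion}

\paragraph{Scope of the proof.}
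The argument never evaluates the expected update of a rival. It therefore applies
unchanged to bounded random $Y_t$ whose conditional means change over time, as long as the
mean of $a^*$ exceeds every other mean by a fixed margin. This includes the predictable
common shifts treated by Liu et al. Several optimal arms need only the small change given
at the end of Appendix~\ref{app:main}.

\paragraph{Limitations.}
As in the original theorem, the constant $C_B$ is random, and we claim no bound on its
expectation. We do not treat MDPs or learned critics.

\paragraph{Conclusion.}
Convergence at every learning rate follows from three facts: the logits have a constant
sum, rarely sampled arms move slowly, and the optimal logit drifts upward.

\appendix

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

\paragraph{Proof convention.}
Write $\E_t:=\E[\,\cdot\mid\F_t]$ and $\Delta X_t:=X_{t+1}-X_t$, and put
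\[
u_t:=p_t(1-p_t),\qquad U_t:=\sum_{s<t}u_s .
\]
The letter $C$ denotes an almost surely finite positive random constant. It may change
between occurrences but never depends on a time index. We use one outside fact: a
nonnegative supermartingale converges almost surely to a finite limit, and so has bounded
paths \citep[Chapter~11]{williams1991}.

\paragraph{Proof idea.}
We measure time by $U_t$. On this clock the optimal logit grows linearly (Step~1), while
the rival logits grow more slowly than any positive slope (Step~2). Subtracting gives
\eqref{eq:main}, and the rest is deterministic (Step~3).

\begin{lemma}[Three properties of the update]
\label{lem:facts}
Let $b:=2\eta\max_{z,a}|r_z(a)|$ and
$\delta:=\eta\min_{i\ne a^*}[\bar r(a^*)-\bar r(i)]>0$. For each baseline, each $t$, and
each arm $a$,
\begin{gather}
\textstyle\sum_{j}\Delta\theta_t(j)=0, \tag{P1}\label{P1}\\
|\Delta\theta_t(a)|\le b,\qquad
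\E_t|\Delta\theta_t(a)|\le2b\,\pi_t(a)(1-\pi_t(a)), \tag{P2}\label{P2}\\
\E_t\Delta\theta_t(a^*)\ge\delta u_t. \tag{P3}\label{P3}
\end{gather}
\end{lemma}

\begin{proof}
Summing \eqref{eq:update} over $a$ gives \eqref{P1}. Property \eqref{P2} holds because
$\eta|Y_t|\le b$ and $\E_t|\ind{a_t=a}-\pi_t(a)|=2\pi_t(a)(1-\pi_t(a))$. Given $\F_t$ and
$Z_t$, the baseline is constant and $a_t\sim\pi_t$, so the baseline contributes nothing to
the mean update. Hence
$\E_t\Delta\theta_t(a^*)=\eta p_t\sum_{i\ne a^*}\pi_t(i)[\bar r(a^*)-\bar r(i)]
\ge\delta u_t$.
\end{proof}

\begin{lemma}[Noise is small on the clock $U_t$]
\label{lem:noise}
Let $\xi_t$ be $\F_{t+1}$-measurable with $\E_t\xi_t\le0$, $|\xi_t|\le c$, and
$\E_t|\xi_t|\le cu_t$ for a deterministic $c>0$. For every $\varepsilon>0$, almost surely
\[
\sum_{n=s}^{t-1}\xi_n\le C+\varepsilon U_t\qquad\text{for all }0\le s\le t .
\]
\end{lemma}

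\begin{proof}
The martingale $M_t:=\sum_{n<t}(\xi_n-\E_n\xi_n)$ has $|\Delta M_t|\le2c$ and
$\E_t(\Delta M_t)^2\le c^2u_t$. Choose $\lambda>0$ with $2c\lambda\le1$ and
$2c^2\lambda\le\varepsilon$. Since $e^y\le1+y+y^2$ for $|y|\le1$, both processes
$\exp(\pm\lambda M_t-\lambda^2c^2U_t)$ are nonnegative supermartingales. They have bounded
paths, so $|M_t|\le C+\varepsilon U_t/2$. The sum in question is at most $M_t-M_s$, and
$U_s\le U_t$.
\end{proof}

\begin{lemma}[The odds bound]
\label{lem:odds}
Let $\theta_t\in\mathbb R^K$ be any adapted process that satisfies
\eqref{P1}--\eqref{P3} for some constants $b,\delta>0$, where
$\pi_t(a)\propto e^{\theta_t(a)}$. Almost surely, \eqref{eq:main} holds, $p_t\to1$, and
$\sum_{t<T}(1-p_t)\le C\log T$ for all $T\ge2$.
\end{lemma}

\begin{proof}
Put $x_t:=\theta_t(a^*)$. After adding one constant to all logits, we may assume $x_0=0$.
We apply Lemma~\ref{lem:noise} twice, both times with $c=Kb+\delta$ and
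$\varepsilon=\delta/4$.

\smallskip
\emph{Step 1: the optimal logit grows with $U_t$.}
By \eqref{P2} and \eqref{P3}, Lemma~\ref{lem:noise} applies to
$\xi_t=\delta u_t-\Delta x_t$. Taking $s=0$ gives
\begin{equation}
\label{eq:best}
x_t\ge\tfrac34\delta U_t-C .
\end{equation}
In particular, the running minimum $h_t:=\min_{s\le t}x_s$ satisfies $-C\le h_t\le0$.

\smallskip
\emph{Step 2: the rival logits do not keep up.}
Fix $L>0$ with $4Kbe^{-L}\le\delta$. Define a floor, a potential, and a set of low rivals:
\[
f_t:=h_t-L-b,\qquad
\Phi_t:=\sum_{i\ne a^*}\max\{\theta_t(i),f_t\},\qquad
\mathcal L_t:=\{i\ne a^*:\theta_t(i)<h_t-L\}.
\]
The floor is negative and never rises. A rival outside $\mathcal L_t$ is at least $b$
above the floor, so its term in $\Phi_t$ changes by exactly $\Delta\theta_t(i)$. The term
of a rival in $\mathcal L_t$ changes by at most
$\max\{\Delta\theta_t(i),0\}\le\Delta\theta_t(i)+|\Delta\theta_t(i)|$. Summing over rivals
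and using \eqref{P1},
\begin{equation}
\label{eq:potential}
\Delta\Phi_t\le\zeta_t:=-\Delta x_t+\sum_{i\in\mathcal L_t}|\Delta\theta_t(i)|,
\qquad |\zeta_t|\le Kb .
\end{equation}

Suppose $\Phi_t>0$. Then some rival $j$ has $\theta_t(j)>0\ge h_t$, and also
$x_t\ge h_t$. The logit of each $i\in\mathcal L_t$ is thus more than $L$ below those of
both $a^*$ and $j$. As $\pi_t(j)\le1-p_t$,
\begin{equation}
\label{eq:low}
\pi_t(i)\le e^{-L}\min\{p_t,1-p_t\}\le2e^{-L}u_t .
\end{equation}
By \eqref{P2}, the sum in \eqref{eq:potential} then has conditional mean at most
$4Kbe^{-L}u_t\le\delta u_t$. With \eqref{P3} and \eqref{P2}, this gives $\E_t\zeta_t\le0$
and $\E_t|\zeta_t|\le(2b+\delta)u_t$. So Lemma~\ref{lem:noise} applies to
$\xi_t=\zeta_t\ind{\Phi_t>0}$.

Given $t$, let $s\in\{0,\dots,t\}$ be the least index such that $\Phi_n>0$ for all
$s\le n<t$. Either $s=0$ or $\Phi_{s-1}\le0$, so $\Phi_s\le\max\{\Phi_0,Kb\}$.
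Lemma~\ref{lem:noise} holds for all pairs $(s,t)$ at once, and therefore
\[
\Phi_t\le\Phi_s+\sum_{n=s}^{t-1}\xi_n\le C+\tfrac14\delta U_t .
\]
Every term of $\Phi_t$ is at least $f_t\ge-C$. Hence, for each rival $i$,
\begin{equation}
\label{eq:rival}
\theta_t(i)\le C+\tfrac14\delta U_t .
\end{equation}

\smallskip
\emph{Step 3: convergence and the rate.}
By \eqref{eq:best} and \eqref{eq:rival},
\[
u_t\le\frac{1-p_t}{p_t}=\sum_{i\ne a^*}e^{\theta_t(i)-x_t}\le Ce^{-\delta U_t/2},
\]
which proves \eqref{eq:main}. It follows that $1/p_t\le C$, so $1-p_t\le Cu_t$. Moreover
$u_t\to0$: by the display if $U_t\to\infty$, and by summability otherwise. Thus
$p_t\to1$.

Finally, fix $T\ge2$. The rounds $t<T$ with $U_t\le(2/\delta)\log T$ form an initial
segment, and together they contribute at most $(2/\delta)\log T+1$ to $U_T$. By the
display, every other round contributes at most $C/T$. So $U_T\le(2/\delta)\log T+C$, and
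$\sum_{t<T}(1-p_t)\le CU_T\le C\log T$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:main}}]
By Lemma~\ref{lem:facts}, Lemma~\ref{lem:odds} applies under each baseline. It remains to
note that $\bar r(a^*)-\bar V^{\pi_t}\le(1-p_t)\max_i[\bar r(a^*)-\bar r(i)]$.
\end{proof}

\proofnote{Ties for the best arm, which \citet{robertson2025} allow, are not needed for
Proposition~\ref{prop:main} but are easy to include. Suppose $\bar r$ has $k<K$
maximizers. Let $p_t$ be their total probability and $x_t$ the average of their logits,
and call the remaining arms rivals. By \eqref{eq:update}, $|k\Delta x_t|\le b$,
$\E_t|k\Delta x_t|\le2bu_t$, and $\E_t[k\Delta x_t]\ge\delta u_t$. Some optimal logit is at
least $x_t$, so \eqref{eq:low} still holds and
$(1-p_t)/p_t\le\sum_ie^{\theta_t(i)-x_t}$, with $i$ ranging over rivals. Replace
$\Delta x_t$ by $k\Delta x_t$ in Steps~1 and~2 and take $\varepsilon=\delta/(4k)$. This
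gives \eqref{eq:main} with $\delta/k$ in place of $\delta$, and Step~3 goes through as
before.}

\section{Proofs for Section~\ref{sec:paths}}
\label{app:paths}

Nothing in this appendix is used for Proposition~\ref{prop:main}. The first lemma
condenses the branch calculations of \citet{liu2026}.

\begin{lemma}[The sign of an update]
\label{lem:sign}
Suppose $p_t>1/2$. Then $\Delta p_t$ has the sign of $Y_t$ if $a_t=a^*$, and the sign of
$-Y_t$ otherwise.
\end{lemma}

\begin{proof}
For each rival $i$, the margin $\theta_t(a^*)-\theta_t(i)$ changes by
\[
\eta Y_t\bigl[\ind{a_t=a^*}-\ind{a_t=i}-p_t+\pi_t(i)\bigr].
\]
The bracket is positive if $a_t=a^*$. Otherwise it is at most $\pi_t(i)-p_t<0$. All
margins therefore move in the same direction, and $p_t$ is strictly increasing in each.
\end{proof}

The second half of Proposition~\ref{prop:single} needs exploration, a property first
proved by \citet{robertson2025}. We give a short argument based on $e^{-\theta_t(j)}$,
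the quantity that \citet{lattimore2026} and \citet{jia2026} use to bound logits from
below. It relies on two standard facts about $\F_{t+1}$-measurable variables $X_t\ge0$.
\begin{enumerate}
\item[(i)] Almost surely, $\sum_t\E_tX_t<\infty$ implies $\sum_tX_t<\infty$. Indeed,
$\sum_tX_t\ind{\sum_{s\le t}\E_sX_s\le n}$ has expectation at most $n$ for every $n$.
\item[(ii)] If the $X_t$ are indicators, then almost surely $\sum_t\E_tX_t=\infty$ implies
$\sum_tX_t=\infty$. This is L\'evy's extension of the Borel--Cantelli lemma
\citep[Section~12.15]{williams1991}.
\end{enumerate}

\begin{lemma}[Exploration]
\label{lem:explore}
Almost surely, every arm is sampled infinitely often.
\end{lemma}

\begin{proof}
By (ii), it suffices to show that the event $\{\sum_t\pi_t(a)<\infty\}$ is null for each
arm $a$. Work on this event, and put $W_t:=\sum_je^{\theta_t(j)}$. By \eqref{P2} and (i),
$\theta_t(a)$ has finite total variation and is therefore bounded. Hence
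$\sum_t1/W_t=\sum_te^{-\theta_t(a)}\pi_t(a)<\infty$. For every arm $j$, \eqref{P2} and the
inequality $|e^{-y}-1|\le e^b|y|$ for $|y|\le b$ give
\[
\E_t\bigl|e^{-\theta_{t+1}(j)}-e^{-\theta_t(j)}\bigr|
\le2be^b\,e^{-\theta_t(j)}\pi_t(j)=\frac{2be^b}{W_t}.
\]
By (i), each $e^{-\theta_t(j)}$ is bounded. So all logits are bounded below, and by
\eqref{P1} they are also bounded above. Then $W_t$ is bounded, which contradicts
$\sum_t1/W_t<\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:single}}]
By Proposition~\ref{prop:main}, $p_t\to1$, so Lemma~\ref{lem:sign} applies for all large
$t$. The value $V^{\pi_t}$ is strictly below $r(a^*)$ because $\pi_t$ has full support,
and it tends to $r(a^*)$. With the value baseline, it follows that eventually $Y_t>0$ when
$a_t=a^*$ and $Y_t<0$ otherwise. In both cases $\Delta p_t>0$. With no baseline, every
late draw of a rival $i$ with $r(i)>0$ is a drawdown, and Lemma~\ref{lem:explore} supplies
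infinitely many such draws.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:multi}}]
With the conditional baseline, $V_z^{\pi_t}$ is strictly below $r_z(a^*)$ and tends to it,
for each of the finitely many $z$. The preceding argument again gives $\Delta p_t>0$ for
all large $t$.

With the shared baseline, $\bar V^{\pi_t}$ is strictly below $\bar r(a^*)$ and tends to
it. By Lemma~\ref{lem:sign}, a late draw of $a^*$ is therefore a drawdown exactly when
$Z_t\in\mathcal Z_-$. Apply Lemma~\ref{lem:noise} to $\xi_t=\ind{a_t\ne a^*}-(1-p_t)$ with
$c=2$. Together with Lemma~\ref{lem:odds}, it shows that only $O(\log T)$ of the first $T$
draws are rivals. The number of drawdowns before $T$ thus differs from
$\sum_{t<T}\ind{Z_t\in\mathcal Z_-}$ by $O(\log T)$. The $Z_t$ are independent with law
$q$, so the strong law of large numbers gives the limiting fraction $q_-$.
\end{proof}

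\end{document}
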